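# Uniformly most powerful unbiased tests of irreducible models for contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model for a finite table is tested against all other positive distributions under multinomial sampling, and randomized tests are allowed. The Zariski closure of the model is assumed to be irreducible and not to contain the whole simplex. It is shown that a uniformly most powerful unbiased test exists, at some fixed level and for infinitely many sample sizes, if and only if this closure is obtained by fixing one homogeneous odds ratio of a collapsed table. Such a test then exists at every level and sample size. For all other irreducible models, no sequence of unbiased tests has type II errors asymptotically equal to the smallest possible ones at every fixed alternative. In particular, a relational model has an optimal unbiased test in large samples exactly when it has the overall effect and one degree of freedom.

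## Introduction

The purpose of this paper is to determine which irreducible models for a contingency table have a best unbiased test. The randomized version of Fisher's exact test is uniformly most powerful unbiased (UMPU) for independence in a $2\times2$ table. The same holds for the conditional test of one canonical parameter in a regular exponential family (Tocher, 1950; Lehmann & Scheffé, 1955). The main result is a converse for multinomial sampling: after cells are merged, every irreducible model with UMPU tests in arbitrarily large samples reduces to this classical situation.

The question is suggested by the relational models of Klimova, Rudas, and Dobra (2012). These are specified by generalized odds ratios, and they are regular exponential families when the odds ratios are homogeneous, that is, when the overall effect is present. Otherwise they are curved, and the conditional argument is not available. Asymptotic tests for the curved case were given by Klimova and Rudas (2016). The failure of the conditional argument does not, however, exclude an optimal test obtained in some other way.

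Pfanzagl (1968) characterized one-parameter exponential families by the existence of uniformly most powerful tests, in a setting without nuisance parameters. Similar tests based on incomplete sufficient statistics were constructed by Wijsman (1958) and studied by Linnik (1968), who used analytic continuation in the parameter. The closest earlier work is that of McCormack (2025). He characterized the multinomial hypotheses with a non-trivial unbiased test and related UMPU tests at a given sample size to a polytope. His examples include curved models with UMPU tests, and UMPU tests that exist only in small samples. A characterization of the models that retain such tests in large samples does not seem to be known.

The paper is organized as follows. Section 1 defines irreducible models and collapsed odds ratios, and proves the classical direction of the characterization.

Section 2 attaches an exponential sum, the symbol, to each smooth point of a hypersurface. Unless the hypersurface is given by a collapsed odds ratio, the symbol at suitable points has zeros close to, but off, the imaginary axis.

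Section 3 describes how an acceptance function may fall from one to zero over a bounded number of counts. Section 4 constructs exactly unbiased tests in which this transition is prescribed.

The characterization is proved in Section 5. Optimality against nearby alternatives forces the transition to be as sharp as possible. Optimality against more distant alternatives forces its Laplace transform to vanish at a zero of the symbol. These two requirements are incompatible.

Applications are given in Section 6. The proof does not give an explicit sample size beyond which UMPU tests cease to exist. One-sided hypotheses, reducible models and product multinomial sampling are not treated.

## 1 Unbiased Tests and Collapsed Odds Ratios

Let the table have $n$ cells, and let $\Delta$ be the open probability simplex. For $z\in\mathbb C^n$, put $s(z)=\sum_i z_i$. Products and exponentials of vectors are taken componentwise, and a dot denotes the scalar product. For a function $\varphi$ of the frequency tables $y$ with total $N$, write
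$$P_z(y)=\binom Ny z^y,\qquad E_z\varphi=\sum_y\varphi(y)P_z(y).$$

**Definition 1.1.** Let $\mathcal M\subset\Delta$ be non-empty, and let $V$ be its Zariski closure in the complex hyperplane $s=1$. The model $\mathcal M$ is *irreducible* if $V$ is irreducible and is not the whole hyperplane.

This includes every model that has a real-analytic parameterization by a connected open set and satisfies a non-trivial polynomial constraint. If $V$ is a hypersurface, it is defined by a real homogeneous polynomial $g$ that is irreducible over $\mathbb C$.

A *test* is a function $\varphi$ with values in $[0,1]$, and $a=1-\varphi$ is its *acceptance function*. The test is *unbiased* at level $\alpha\in(0,1)$ if $E_p\varphi\le\alpha$ on $\mathcal M$ and $E_p\varphi\ge\alpha$ on $\Delta\setminus\mathcal M$. Let $\beta_N(q)$ be the minimum of $E_qa$ over these tests. An unbiased test is *UMPU* if it attains $\beta_N(q)$ for all $q\in\Delta\setminus\mathcal M$.

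**Lemma 1.1.** *A test of an irreducible model is unbiased if and only if $E_p\varphi\ge\alpha$ on $\Delta$, with equality on $V\cap\Delta$. If $V$ is the hypersurface $g=0$ and $\varphi$ is unbiased, then $g^2$ divides $E_z\varphi-\alpha s(z)^N$.*

*Proof.* The complement of $\mathcal M$ is dense. For an unbiased test, the form $E_z\varphi-\alpha s^N$ is therefore non-negative on the positive orthant and zero on $\mathcal M$. Hence the form and its gradient vanish on $\mathcal M$, and so on $V$. This gives necessity and divisibility. Sufficiency is clear. ∎

**Definition 1.2.** An irreducible model is *given by a collapsed odds ratio* if
$$V\cap\Delta=\Big\{p\in\Delta:\ \prod_{j}p(S_j)^{\delta_j}=\kappa\Big\},\qquad p(S)=\sum_{i\in S}p_i .\tag{1}$$
Here $S_1,\dots,S_l$ is a partition of the cells into non-empty sets, $\kappa>0$, and the $\delta_j$ are integers, not all zero, with $\sum_j\delta_j=0$.

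**Theorem 1.2.** *A model given by a collapsed odds ratio has a UMPU test at every level and sample size.*

*Proof.* In the collapsed table, (1) fixes one canonical parameter of the multinomial family. The two-sided conditional test $\varphi^*$ is UMPU for that hypothesis (Lehmann & Romano, 2005, Theorem 4.4.1), and it is also unbiased in the original table.

Given $q$, consider the distributions with the same conditional distributions within the $S_j$ as $q$. The collapsed table is sufficient for this family. Any unbiased test therefore has, on this family, the power function of an unbiased test in the collapsed table. Its power at $q$ cannot exceed that of $\varphi^*$. ∎

**Example 1.1.** In the calf pneumonia example of Klimova et al. (2012), the three cell probabilities are $\pi^2$, $\pi(1-\pi)$ and $1-\pi$. The model is irreducible, and its defining odds ratio $p_1p_3^2/p_2^2$ is not homogeneous. It is revisited in Section 6.

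## 2 The Symbol of a Hypersurface

For a real form $g=\sum_k g_kz^k$ of degree $d$, put
$$\xi(x)=\nabla g(x),\qquad \sigma^2(x)=\sum_ix_i\xi_i(x)^2 .$$
If $g(p)=0$, Euler's identity gives $p\cdot\xi(p)=0$.

**Definition 2.1.** The *symbol* at a zero $p$ of $g$ is $m_p(\zeta)=g(pe^{\zeta\xi(p)})$, $\zeta\in\mathbb C$.

Thus $m_p(0)=0$ and $m_p'(0)=\sigma^2(p)$.

The next proof uses the theorem of Ax (1971, Theorem 3). If analytic functions $f_1,\dots,f_r$ on a connected manifold are linearly independent over $\mathbb Q$ modulo constants, then the transcendence degree of $\mathbb C(f,e^f)$ is at least $r$ plus the rank of the Jacobian of $f$.

**Theorem 2.1.** *Suppose that the closure of an irreducible model is a hypersurface $g=0$, and that the model is not given by a collapsed odds ratio. Then one of the following holds.*

- **(G)** *There is $p\in V\cap\Delta$ with $\sigma(p)>0$ such that $0$ is the only zero of $m_p$ on the imaginary axis.*
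- **(L)** *The form $g$ is linear, its non-zero coefficients take at least three values, and their differences generate a group $h\mathbb Z$, $h>0$.*

*Proof.* Necessarily $n\ge3$. Assume that (G) fails. The solutions $(p,\tau)$ of $m_p(\mathrm i\tau)=0$ with real $\tau\ne0$ form a real-analytic set that projects onto the smooth part of $V\cap\Delta$. This set is a countable union of analytic manifolds. By Sard's theorem, there is an analytic solution $\tau(p)\neq0$ on a connected open subset $O$ of the smooth part. The set $O$ is Zariski dense in $V$.

Let $\Lambda$ be the lattice generated by the differences of the exponent vectors of $g$. Irreducibility gives the following fact.

(∗) If $v\in(\mathbb C^*)^n$ and $g(zv)=0$ for all $z\in V$, then $g(zv)$ is a constant multiple of $g(z)$. Hence $v^\ell=1$ for all $\ell\in\Lambda$.

Define the saturated sublattices
$$\Lambda_0=\{\ell\in\Lambda:\ell\cdot\xi=0\text{ on }O\}\ \subset\ \Lambda_1=\{\ell\in\Lambda:\tau\,\ell\cdot\xi\text{ is constant on }O\}.$$
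Since $\sigma>0$, one has $\Lambda_0\ne\Lambda$. It is shown first that $\Lambda/\Lambda_0$ has rank one.

Let $\ell_1,\dots,\ell_r$ represent a basis of $\Lambda/\Lambda_1$, and put $f_j=\mathrm i\tau\,\ell_j\cdot\xi$. Apply Ax's theorem, and adjoin coordinates of $p$ until the Jacobian has rank $\dim V$. Each of these coordinates raises the transcendence degree by one, so
$$\operatorname{tr.deg}\mathbb C(V)(\tau,e^{f_1},\dots,e^{f_r})\ge\dim V+r.\tag{2}$$

Suppose $\Lambda_1\ne\Lambda_0$. Then $\tau\in\mathbb C(V)$, and the $e^{f_j}$ are algebraically independent over $\mathbb C(V)$. After division by a monomial, $m_p(\mathrm i\tau)=0$ is a Laurent polynomial relation among them. It therefore remains true when they are replaced by their values at any fixed $p_1\in O$. By (∗), $\tau(p_1)\,\ell\cdot\xi(p_1)\in2\pi\mathbb Z$ for all $\ell\in\Lambda$. By continuity, this homomorphism on $\Lambda$ does not depend on $p_1$. Its kernel is $\Lambda_0$, so the rank is one.

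Suppose $\Lambda_1=\Lambda_0$ and $r\ge2$. On the torus $\mathbb T=\operatorname{Hom}(\Lambda/\Lambda_0,\mathbb C^*)$, consider
$$Q_z(v)=\sum_kg_kz^kv^{k-k_0},$$
where $k_0$ is one exponent of $g$. Let $Y_z$ be the zero set of $Q_z$. If $g(z)=0$ and $\sigma^2(z)\ne0$, the identity is a smooth point of the hypersurface $Y_z$.

By (2), the relations among the $e^{f_j}$ over $\mathbb C(V)$ form a prime ideal of height at most one, which is therefore principal. It contains $Q_p(v)$ and, by complex conjugation, $Q_p(v^{-1})$. Consequently $Y_z$ and $Y_z^{-1}$ have a common component for all $z$ in a dense Zariski open subset of the cone $g=0$.

Fix such a $z$, with $\sigma^2(z)\ne0$. Multiplying $z$ by a lift to $(\mathbb C^*)^n$ of a point $v\in Y_z$ replaces $Y_z$ by $v^{-1}Y_z$. For $v$ near the identity, it follows that $Y'=v^2(Y'')^{-1}$ for some components $Y',Y''$ of $Y_z$. For each pair of components, the solutions $v$ lie in a coset of a proper algebraic subgroup. Hence the component of $Y_z$ through the identity is a subtorus of dimension $r-1$.

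There are countably many subtori, so one of them occurs for a Zariski dense set of $z$. By (∗), it is trivial, which contradicts $r\geq2$. The rank is thus one in both cases.

Let $R$ be the real span of the $\xi(p)$, $p\in O$. The rank statement shows that $R\cap\Lambda^\perp$ has codimension one in $R$. A derivative of $g$ in a direction orthogonal to $R$ vanishes on $V$ and has degree $d-1$, so it is zero. Therefore $R$ is spanned by all real values of $\nabla g$, and $g$ is a polynomial in the linear forms with coefficient vectors in $R$.

For $\theta\in\Lambda^\perp$, the form $g(e^\theta z)$ is a multiple of $g(z)$, so $e^\theta R=R$. Partition the cells into the maximal sets $S$ on which all vectors of $\Lambda^\perp$ are constant. Then $R=\bigoplus_SR_S$, with $R_S$ supported on $S$. Let $R'$ consist of the vectors of $R$ that are constant on each $S$. It contains $R\cap\Lambda^\perp$, so there are two possibilities.

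If $R'=R$, then $g$ is a polynomial in the sums $z(S)$, and its exponents in these variables lie on a line. Being irreducible with a positive zero, it is a homogeneous binomial with coefficients of opposite signs. This is (1), which was excluded.

Otherwise $R'=R\cap\Lambda^\perp$. Exactly one $R_S$ then contains a vector that is not constant on $S$, and its dimension is at most two. If another $R_{S'}$ were non-zero, it would be spanned by the indicator of $S'$, and this indicator would lie in $\Lambda^\perp$. Then $z(S')$ would divide $g$, which is impossible.

Thus $g$ is an irreducible form in at most two linear forms, and so it is linear. The rank statement makes the differences of its non-zero coefficients commensurable. If these coefficients took only two values, (1) would hold. This proves (L). ∎

Put $\Gamma=\mathbb R$ and $\Gamma^*=\{0\}$ in case (G). Put $\Gamma=h\mathbb Z$ and $\Gamma^*=(2\pi\mathrm i/h)\mathbb Z$ in case (L).

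**Corollary 2.2.** *Under the assumptions of Theorem 2.1, there is $p_0\in V\cap\bar\Delta$ with $\sigma(p_0)>0$, and with $p_0\in\Delta$ in case (G), that has the following property. For every $t_0>0$, every neighbourhood of $p_0$ contains a point $p\in V\cap\Delta$ such that*

1. *the set of zeros of $m_p$ on the imaginary axis is $\Gamma^*$;*
2. *$m_p$ has a zero with $0<|\operatorname{Re}\zeta|<t_0$.*

*Proof.* In case (G), let $p=p_0$ be the point given there. By Dirichlet's theorem, $e^{\mathrm i\tau_j\xi}\to(1,\dots,1)$ along some sequence $\tau_j\to\infty$. Hence $m_p(\cdot+\mathrm i\tau_j)\to m_p$ locally uniformly. Hurwitz's theorem gives zeros $\mathrm i\tau_j+o(1)$, and they are off the axis.

In case (L), let $p_0$ be supported on one cell with the smallest coefficient and one with the largest. These coefficients have opposite signs. Up to a non-vanishing factor, $m_p$ is a polynomial in $\varrho=e^{h\zeta}$ of the form
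$$\varrho^l-1+\sum_jc_j(\varrho^j-1).$$
The indices $j$ lie strictly between $0$ and $l$, and together with $l$ they have greatest common divisor one. As $p$ varies near $p_0$, the vector $(c_j)$ fills an open set with $0$ in its closure.

Let $\varrho_0\ne1$ be an $l$-th root of unity. The root near $\varrho_0$ is analytic in $(c_j)$. The logarithm of its modulus has the non-zero differential $l^{-1}\sum_j(1-\operatorname{Re}\varrho_0^j)\,dc_j$ at $0$. So for generic $p$ near $p_0$, all roots other than $1$ are close to the unit circle and none lies on it. ∎

## 3 Profiles of an Acceptance Boundary

Fix a real form $g$ and $p\in\Delta$ with $g(p)=0$ and $\sigma=\sigma(p)>0$. Define a signed measure $\mu$ on the real line by
$$(\mu*F)(T)=\sum_kg_kp^kF(T-\xi(p)\cdot k).$$
Its Laplace transform is $m_p$. Thus $\mu=-\sigma^2K'$, where $K$ is bounded, has compact support and integral one, and has Laplace transform $m_p(\zeta)/(\sigma^2\zeta)$.

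**Definition 3.1.** A *profile* is a function
$$A=\sigma^{-4}\mu*\mu*F=K*K*F'',$$
where $F$ is smooth and the following hold for some $W,c_0>0$.

1. $F$ and $F'$ are $O(e^{-T/W})$ as $T\to\infty$.
2. $F-T^2/2-F_\infty$ and its derivative are $O(e^{T/W})$ as $T\to-\infty$. Here $F_\infty$ is a constant or, in case (L), a smooth $h$-periodic function.
3. $\min(A,1-A)\ge c_0e^{-|T|/W}$.

A profile tends exponentially to $1$ at $-\infty$ and to $0$ at $+\infty$.

**Example 3.1.** Take $F''(T)=1/(1+e^{T/W})$. Then $A/F''$ and $(1-A)/(1-F'')$ are $1+O(1/W)$. For $W\ge W_0$ this gives the *logistic profile* $A_W$. The constant $W_0$ can be chosen uniformly for $p$ near any point of $\bar\Delta$ at which $\sigma>0$.

Integrals over cosets of $\Gamma$ refer to Lebesgue measure in case (G) and to counting measure in case (L).

**Lemma 3.1.** *Let $p$ satisfy part 1 of Corollary 2.2. For a suitable constant $T_0$, put*
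$$A_*(T)=\mathbf 1\{T<T_0\}\ \text{ in case (G)},\qquad A_*(T)=\min\Big\{1,\Big(\frac{T_0-T}h+\frac12\Big)_+\Big\}\ \text{ in case (L)}.$$

1. *On each coset of $\Gamma$, every profile satisfies $\int(A-A_*)=0$. It also satisfies $\int e^{\zeta T}A=0$ if $m_p(\zeta)=0$ and $0<\operatorname{Re}\zeta<1/W$.*
2. *For every $\delta>0$, there is a profile with $\int(1+|T|)\,|A-A_*|\le\delta$ on every coset.*

*Proof.* The integral of $e^{\zeta T}A$ has the factor $m_p(\zeta)^2$, because $\mu$ is supported on one coset of $\Gamma$.

In case (G), $\int(F''-\mathbf 1\{T<0\})=0$. The first identity therefore holds with $T_0=\int T\,(K*K)(T)\,dT$.

In case (L), write $\mu=\nabla_h\mu_1$, where $\nabla_hF(T)=F(T)-F(T-h)$. The measure $\mu_1$ has finite support in a coset of $h\mathbb Z$, has mass $-\sigma^2/h$, and has a Fourier transform without zeros. Telescoping gives, as $T\to-\infty$,
$$\sum_{j\ge0}A(T+jh)=-\sigma^{-4}(\mu_1*\mu_1*\nabla_hF)(T-h)=\frac{T_0-T}h+\frac12+o(1),$$
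where $T_0$ does not depend on $F$. The function $A_*$ has the same sums. This proves part 1.

For part 2, let $A_\dagger$ be the convolution of $A_*$ with a smooth even probability density. When its support is small, $A_\dagger$ is as close to $A_*$ as required. It also satisfies $\int(A_\dagger-A_*)=0$ on each coset.

In case (L), $\mu_1$ has an exponentially decreasing convolution inverse. Solve $\mu*\mu*F_1=\sigma^4(A_\dagger-A_{W_0})$ by applying this inverse twice and then summing twice from $+\infty$. The right side has zero coset sums, so the first summation gives a function that decreases exponentially at both ends. Thus $F_1$ is asymptotically periodic at $-\infty$, and $A_\dagger$ has a representation satisfying conditions 1 and 2 of Definition 3.1. Take $(1-\delta')A_\dagger+\delta'A_W$, with $W$ large and then $\delta'$ small.

In case (G), the Fourier transform of $K$ has no zeros. Convolution with $K*K$ therefore has dense range in the Schwartz space, since its range contains all functions with a smooth, compactly supported Fourier transform. Approximate $A_\dagger'$ by $K*K*B$ with $B\in C_c^\infty$. A small correction ensures that $\int B=-1$ and $\int TB=0$.

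Let $F'''=B$, with $F=0$ near $+\infty$, and put $A_0=K*K*F''$. Then conditions 1 and 2 hold, $A_0-A_\dagger$ has compact support, and $\sup(1+|T|)^4|A_0-A_\dagger|$ can be made arbitrarily small. Put
$$A=(1-\delta')A_0+\delta'\sum_{j=0}^{J}\pi_jA_{2^jW_0},\qquad \pi_j\propto2^{-4j},\quad\sum_j\pi_j=1 .$$
On $|T|\le2^J$, the logistic mixture stays at least $c_0(1+|T|)^{-4}$ away from $0$ and $1$, with $c_0$ independent of $J$. Its weighted distance from $A_*$ is $O(\sum_j2^{-4j}2^{2j})=O(1)$. Choose $\delta'$ small, then $A_0$ sufficiently close to $A_\dagger$, and then $J$ large. The resulting $A$ is the required profile. ∎

## 4 Exactly Unbiased Tests with a Prescribed Profile

Let $c>0$ be the upper $\alpha/2$ quantile of the standard normal distribution, and put $\varepsilon=N^{-1/2}$. With $\xi$ and $\sigma$ evaluated at $p$, define
$$Z=\varepsilon(y-Np),\qquad\omega=\xi\cdot Z,\qquad\eta=Z-\omega\,p\xi/\sigma^2,$$
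$$U=\xi\cdot y-c\sigma\sqrt N,\qquad U_-=-\xi\cdot y-c\sigma\sqrt N,\qquad\iota=\mathbf 1\{|\omega|<c\sigma\}.$$
Here $\iota$ is the usual asymptotic acceptance function, and $\eta$ is the tangential component of $Z$. The variables $U$ and $U_-$ measure, on the scale of single counts, the distances from the two boundaries of the acceptance region.

**Theorem 4.1.** *Let $g$ be a real form of degree $d$, and let $p_0\in\bar\Delta$ satisfy $g(p_0)=0$ and $\sigma(p_0)>0$. Assume that $p_0\in\Delta$ or that $g$ is linear. Let $N\to\infty$ in a fixed residue class modulo $d$.*

*For each zero $p\in\Delta$ of $g$ sufficiently near $p_0$, there is a polynomial $b(\eta)$ of degree at most two with the following property. For every profile $A$ there are $t_0\in(0,1/W]$, $C<\infty$ and, for large $N$, tests $\varphi=1-a$ such that*

1. *$E_q\varphi\ge\alpha$ on $\Delta$, with equality where $g(q)=0$;*
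2. *$a-A(U-b(\eta))\to0$ uniformly for bounded $(U,\eta)$;*
3. *$|a-\iota|\le Ce^{|Z|^2/16}\big(e^{-t_0|U|}+e^{-t_0|U_-|}\big)+C\varepsilon^{3/2}\mathbf 1\{U<0\}$ for all tables.*

*For the profile $A_{W_0}$, the constant $t_0$ can be chosen independently of $p$. If $g$ is linear, then $b(\eta)=c\,\nabla\sigma(p)\cdot\eta+\mathrm{const}$.*

*Proof.* In this proof $x=y/N$, and $g,\xi,\sigma$ are evaluated at $x$ unless another argument is shown. Put $w=g/\varepsilon$.

*Step 1: a difference operator.* Write $g^2=\sum_kG_kz^k$ and $G_k(y)=G_kN^{-2d}\prod_i(y_i)_{k_i}$, using falling factorials. For a function $\psi$ of the tables with total $N-2d$, put
$$L\psi(y)=\sum_kG_k(y)\psi(y-k).$$
Then
$$E_zL\psi=(N)_{2d}N^{-2d}\,g(z)^2E_z\psi .$$
So part 1 holds for $\varphi=\alpha+L\psi$ whenever $\psi\ge0$ and $0\le\varphi\le1$. This is a discrete form of the device of Wijsman (1958). McCormack (2025) works with the corresponding power polynomials.

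Put $\langle v\rangle=\sum_ix_i\xi_iv_i$. Differentiation of $g^2$ gives
$$\begin{aligned}
\textstyle\sum_kG_k(y)&=g^2-\sigma^2/N+O(|g|/N+N^{-2}),\\
\textstyle\sum_kG_k(y)\,v\cdot k&=2g\langle v\rangle+O(1/N),\\
\textstyle\sum_kG_k(y)(v\cdot k)(v'\cdot k)&=2\langle v\rangle\langle v'\rangle+O(|g|+1/N).
\end{aligned}\tag{3}$$
For smooth $f(x,w)$ and bounded $w$, Taylor expansion yields
$$L(Nf)=D_0f+\varepsilon D_1f+O(\varepsilon^2),\qquad D_0=(w-\sigma^2\partial_w)^2,\tag{4}$$
where $D_1$ is a differential operator with smooth coefficients. The operator $D_0$ is the square of the operator of Stein (1972), and
$$D_0f=\sigma^4e^{w^2/2\sigma^2}\,\partial_w^2\big(e^{-w^2/2\sigma^2}f\big).\tag{5}$$

*Step 2: the rejection sides.* Write $N=dM+j$ with $0\le j<d$, and put $\Phi(\lambda)=s^j(s^d-d\lambda g(z))^M$. For a small fixed $\lambda_0>0$, Taylor's formula gives
$$s^N=\Phi(\lambda_0)-\lambda_0\Phi'(\lambda_0)+\int_0^{\lambda_0}\lambda\Phi''(\lambda)\,d\lambda.\tag{6}$$
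Let $e_\lambda(y)$ be the ratio of the coefficients of $z^y$ in $s^j(s^d-d\lambda g)^{M-2}$ and in $s^{N-2d}$. Define
$$\psi^+=(1-\alpha)\frac{N^{2d}d^2M(M-1)}{(N)_{2d}}\int_0^{\lambda_0}\lambda e_\lambda\,d\lambda .$$
Then $E_zL\psi^+$ is $1-\alpha$ times the integral in (6).

Uniformly for $x$ near $p_0$ and $0\le\lambda\le\lambda_0$,
$$e_\lambda=e^{-NJ}\big(B_0+B_1/N+O(N^{-2})\big),\qquad J=\lambda g+\tfrac12\lambda^2\sigma^2+O(\lambda^2|g|+\lambda^3),\tag{7}$$
where $J,B_0,B_1$ are analytic in $(x,\lambda)$ and $B_0(x,0)=1$.

For linear $g$, (7) follows from $e_\lambda=\prod_i(1-\lambda\xi_i)^{y_i}$, also at the boundary of the simplex. For $p_0\in\Delta$, all coefficients of $s^d-d\lambda g$ are positive. Apply Cauchy's formula on the torus through the positive saddle point, followed by the stationary phase expansion (Hörmander, 1983, Theorem 7.7.5). For $x$ in the simplex, $-J$ is the minimum over $\theta$ of $d^{-1}\log(s^d-d\lambda g)(xe^\theta)-x\cdot\theta$. Expansion in $\lambda$ gives the stated form of $J$.

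Choose $\lambda_0$, and then the neighbourhood of $p_0$, small. Then $J(x,\lambda_0)$ is bounded below by a positive constant. By (6), for some $\gamma>0$,
$$L\psi^+=1-\alpha+O(e^{-\gamma N}).\tag{8}$$

For $w\ge0$, (7) shows that $\psi^+$ lies between positive multiples of $N/(1+w^2)$. Since $\nabla_xJ=O(\lambda)$, its values at neighbouring tables differ by $O(\sqrt N)$. For bounded $w$, the substitution $\lambda=\varepsilon l$ gives
$$\psi^+=N(f_0^++\varepsilon f_1^++\varepsilon^2f_2^+)+O(\varepsilon),\qquad f_0^+=(1-\alpha)\int_0^\infty le^{-lw-l^2\sigma^2/2}\,dl .$$
The $f_j^+$ are smooth functions of $(x,w)$, and $D_0f_0^+=1-\alpha$. Replacing $g$ by $-g$ gives $\psi^-$ and $f_j^-$.

*Step 3: the acceptance region.* By (5), the Dirichlet problem for $D_0$ on $[-c\sigma,c\sigma]$ has a unique solution, which depends smoothly on $x$. Solve
$$D_0f_0=-\alpha,\qquad D_0f_1=-D_1f_0,\qquad D_0f_*=1,$$
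with values $f_0^\pm$, $f_1^\pm$ and $0$, respectively, at $w=\pm c\sigma$.

By (5), $e^{-w^2/2\sigma^2}f_0$ is concave, so $f_0>0$ on the interval. Integration of (5), with the choice of $c$, shows that the first derivatives of $f_0$ and $f_0^\pm$ also agree at the ends. Near the upper end, therefore,
$$f_0^+-f_0=\frac{(w-c\sigma)^2}{2\sigma^4}+O(|w-c\sigma|^3),\qquad f_1^+-f_1=-\frac{b_+(x)(w-c\sigma)}{\sigma^4}+O(|w-c\sigma|^2).$$
The second relation defines the smooth function $b_+$. Define $b_-$ in the same way for $-g$. Choose a smooth $f_2$ with $f_2^\pm-f_2=b_\pm^2/(2\sigma^4)$ at the ends, and put
$$\psi^0=N(f_0+\varepsilon f_1+\varepsilon^{3/2}f_*+\varepsilon^2f_2),\qquad T_\pm=\pm Ng-c\sigma\sqrt N-b_\pm .$$
Then
$$L\psi^0=-\alpha+\varepsilon^{3/2}+O(\varepsilon^2),\tag{9}$$
and, for bounded $T_\pm$,
$$\psi^\pm-\psi^0=T_\pm^2/(2\sigma^4)+O(\varepsilon^{1/2}).\tag{10}$$

*Step 4: joining the pieces.* Work on $|x-p|\le3r$, with $r$ small. Let $F$ generate the profile $A$, and put $F_+=F-\frac12T^2\mathbf 1\{T<0\}$. Define $F_-$ likewise from a logistic profile for $-g$. Let $\rho(w)$ be smooth, zero for $w\le0$ and one for $w\ge c\sigma(p)/2$.

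Take $\psi^\pm$ where $T_\pm\ge0$ and $\psi^0$ elsewhere, and subtract
$$\sigma^{-4}\big[\rho(w)F_+(T_+)+\rho(-w)F_-(T_-)\big].$$
Call the result $\psi$, and put $a_0=1-\alpha-L\psi$. For $w\ge0$,
$$a_0=A(T_+)+O\big((|x-p|+\varepsilon^{1/2})e^{-|T_+|/W}\big)+\begin{cases}O(e^{-\gamma N}),&T_+\ge0,\\-\varepsilon^{3/2}+O(\varepsilon^2),&T_+<0.\end{cases}\tag{11}$$

To verify this, note that $T_+(y-k)=T_+(y)-\xi\cdot k+O(\varepsilon)$. On exponentially decreasing functions of $T_+$, the operator $L$ thus acts as convolution with $\mu*\mu$, up to the stated error. Use (8) for large positive $T_+$, (8) and (10) for bounded $T_+$, and (9) for large negative $T_+$.

In the last range, the term $\sigma^{-4}\rho F_\infty$ contributes $O(\varepsilon^2)$. For constant $F_\infty$ this follows from (4). In case (L), all the shifts $\xi\cdot k$ are congruent modulo $h$. By periodicity, the term then agrees with a smooth function of $k$ whose first two derivatives are $O(\varepsilon)$ and $O(\varepsilon^2)$, and (3) applies.

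The analogue of (11) holds for $w\le0$. Condition 3 of Definition 3.1 now gives, for small $r$ and large $N$,
$$-Ce^{-\gamma N}\le a_0\le1-\tfrac12\varepsilon^{3/2}.$$
In addition, $a_0$ is bounded away from zero where both $T_\pm\le0$. The estimates of Step 2 show that $c_0\le\psi\le CN$ for some $c_0>0$, that $|g|\psi\le C\sqrt N$, and that neighbouring values of $\psi$ differ by $O(\sqrt N)$.

*Step 5: localization.* Let $\chi=1-\chi_0^{40}$, where $\chi_0(x)\in[0,1]$ is smooth, zero for $|x-p|\le2r/3$ and one for $|x-p|\ge r$. The preceding bounds and (3) give
$$L(\chi\psi)-\chi L\psi=O\big(\varepsilon(\chi_0+\varepsilon^2)^{39}+\varepsilon^2(\chi_0+\varepsilon^2)^{38}\big).$$
Treating $\chi_0\ge\varepsilon^{1/2}$ and $\chi_0<\varepsilon^{1/2}$ separately, one obtains
$$1-\alpha-L(\chi\psi)=\chi a_0+(1-\chi)(1-\alpha+o(1))+O(N^{-10}).\tag{12}$$
The last error occurs only on the annulus $r/2\le|x-p|\le5r/4$. It must be absorbed without destroying the exponential decrease of $a_0$ near $p$.

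For this purpose, put
$$\vartheta(x)=|x-p|^2-g+2g^2/r^2,\qquad H(t)=\log(1+e^t).$$
On the annulus, $\vartheta\ge r^2/8$. On the set where $|x-p|\le2r$ and $|w|\ge c\sigma(p)/2$, define
$$\psi_1=\frac{H(N\vartheta/W_1)}{Ng}\ \text{ if }g>0,\qquad\psi_1=\frac1{N|g|}\ \text{ if }g<0.$$
Put $\psi_1=0$ elsewhere. Then $\psi_1=O(N)$.

Let $v=-\nabla\vartheta$. One has $|H'''|\le H''\le H'\le H$. For $g>0$, away from the edges of the support, Taylor expansion and (3) give
$$\begin{aligned}Ng\,L\psi_1={}&H\Big[g^2+\frac{\sigma^2}N+\frac{2\sigma^4}{(Ng)^2}+O\Big(\frac gN+\varepsilon^3\Big)\Big]+\frac{H'}{W_1}\Big[2\langle v\rangle\Big(g+\frac{\sigma^2}{Ng}\Big)+O\Big(\frac1N\Big)\Big]\\&+\frac{H''}{W_1^2}\Big[\langle v\rangle^2+O\Big(g+\varepsilon+\frac1{W_1}\Big)\Big].\end{aligned}$$
Here $\langle v\rangle=\sigma^2(1-4g/r^2)+O(r)$. If $g$ is below a small constant and $W_1$ is large, all three brackets are positive. For the remaining $g$, the first term dominates when $W_1$ is large. Hence $L\psi_1\ge c_0HN^{-2}$. For $g<0$, the same calculation applies with $H=1$.

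Finally, put
$$\varphi=\alpha+(1-e^{-\gamma N/2})\,L\big(\chi\psi-N^{-5}\psi_1+N^{-3}\mathbf 1\{\chi\le\tfrac12\}\big).$$
The argument of $L$ is non-negative for large $N$. The bounds $0\le a\le1$ follow from (12) and these observations:

- Where $T_+>0$ or $T_->0$, and $|x-p|\le3r/2$, the term with $\psi_1$ increases $a$. On the annulus the increase is at least $c_0N^{-7}$, which absorbs the error in (12).
- Elsewhere $a$ is bounded away from zero. Everywhere, $1-a\ge\varepsilon^{3/2}/4$, since the two added terms are $O(N^{-3})$.
- The indicator term affects only tables with $\chi\le2/3$, where $a$ is bounded away from $0$ and $1$.
- The factor $1-e^{-\gamma N/2}$ absorbs the error $O(e^{-\gamma N})$.

This proves part 1.

*Step 6: the estimates.* Expansion at $p$ gives $T_+=U-b(\eta)+o(1)$ for bounded $(U,\eta)$. The polynomial $b$ has the stated form and does not depend on $A$. Part 2 follows from (11).

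For $|x-p|\le r/2$, Taylor's formula gives
$$|T_+-U|+|T_--U_-|\le C(1+|Z|^2),\qquad N\vartheta\le-U+C|Z|^2.$$
Also $H(N\vartheta/W_1)\le Ce^{t_0N\vartheta}$ if $t_0\le1/W_1$, and $e^{-\gamma N/2}\le e^{-t_0|U|}$ if $t_0$ is small. Together with (11), these inequalities give part 3 for small $t_0$. For $|x-p|>r/2$, part 3 is trivial for small $t_0$, because $|Z|^2\ge Nr^2/4$ and $|U|\le CN$.

For $A_{W_0}$, the choices of $r$, $W_1$ and $\gamma$, and hence of $t_0$, are uniform in $p$ near $p_0$. ∎

## 5 Existence of Optimal Unbiased Tests

Let $\Pi_N=\sqrt N\,P_p$, regarded as a measure on the tables.

**Lemma 5.1.** *Let $p\in\Delta$, $g(p)=0$ and $\sigma(p)>0$. Then*
$$\sup_{N,\,j\in\mathbb R}\ \int_{j\le U\le j+1}e^{|Z|^2/8}\,d\Pi_N<\infty.\tag{13}$$
*Every sequence of sample sizes has a subsequence along which the image of $\Pi_N$ under $(U,\eta)$ converges vaguely to a product measure $\Pi$. Its first factor is a Haar measure on a coset of the closed group generated by the differences $\xi_i-\xi_j$. Its second factor is a non-degenerate Gaussian measure on $\{\eta:s(\eta)=\xi\cdot\eta=0\}$.*

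*Proof.* Stirling's formula and Pinsker's inequality give $P_p(y)\le CN^{-(n-1)/2}e^{-|Z|^2/4}$. Choose two cells with different values of $\xi$. When the other $n-2$ counts are fixed, $U$ runs through an arithmetic progression, so a unit interval contains $O(1)$ of its values. Summation over the other counts proves (13).

For bounded $(U,\eta)$, Stirling's formula shows that $N^{(n-1)/2}P_p(y)$ is asymptotic to a constant multiple of $\exp(-\sum_i\eta_i^2/2p_i)$. By Weyl's theorem, the offsets of the progressions are equidistributed in a coset of the stated group, modulo the step. Choose a subsequence along which this coset converges. ∎

**Theorem 5.2.** *For an irreducible model under multinomial sampling, the following conditions are equivalent.*

- **(A)** *A UMPU test exists at every level and sample size.*
- **(B)** *At some fixed level $\alpha\in(0,1)$, a UMPU test exists for infinitely many sample sizes.*
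- **(C)** *At some fixed level $\alpha\in(0,1)$, there are unbiased tests, along a sequence $N\to\infty$, whose acceptance functions satisfy $E_qa_N/\beta_N(q)\to1$ for every $q\in\Delta$.*
- **(D)** *The model is given by a collapsed odds ratio.*

*Proof.* Theorem 1.2 gives (D) ⟹ (A), and (A) ⟹ (B) ⟹ (C) is immediate.

(C) ⟹ (D). Subsequences are taken without further mention.

*Step 1: comparison with a logistic test.* Let $g$ vanish on $V$, and let $p\in V\cap\Delta$ be as in Theorem 4.1. The tests of that theorem are unbiased for the model. Apply (C) to $q\propto pe^{t\xi}$. The acceptance functions $a_N'$ of any sequence of these tests satisfy
$$\int a_Ne^{tU}d\Pi_N\le(1+o(1))\int a_N'e^{tU}d\Pi_N .\tag{14}$$
Let $a_N^1$ and $t_0$ correspond to the profile $A_{W_0}$. Part 3 of Theorem 4.1, (13) and (14) give
$$\sup_N\int(a_N+a_N^1)e^{tU}d\Pi_N<\infty\qquad(0<t<t_0).\tag{15}$$

Define
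$$\varpi=\frac{\omega+c\sigma}{2c\sigma}=1+\frac{\varepsilon U}{2c\sigma}=-\frac{\varepsilon U_-}{2c\sigma},\qquad\nu_N=(a_N-a_N^1)\,\varpi\,\Pi_N .$$
Both power functions have the value $\alpha$ and zero gradient at $p$, and $\varpi$ is affine in $y$. Hence $\nu_N$ has total mass zero. Part 3 of Theorem 4.1 and (13) also give
$$\lim_{R\to\infty}\limsup_N\int_{|U|>R}|a_N^1-\iota|\,|\varpi|\,d\Pi_N=0.\tag{16}$$
Since $0\le a_N\le1$,
$$(a_N-\iota)\,\varpi\le0\quad\text{where }U<0.\tag{17}$$
By (13) and (15)–(17), the positive part of $\nu_N$ has bounded mass. The total variation of $\nu_N$ is therefore bounded. It follows that $E_p|(a_N-\iota)\varpi|=O(\varepsilon)$. By the central limit theorem,
$$E_p|a_N-\iota|\to0.\tag{18}$$

*Step 2: the codimension.* The model contains a smooth point $p$ of $V$. If $V$ had codimension at least two, there would be two real forms vanishing on $V$ with linearly independent gradients at $p$. The corresponding statistics $\omega$ would have a non-degenerate bivariate normal limit, so (18) could not hold for both. Thus $V$ is a hypersurface.

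From now on, let $g$ define $V$, and suppose that (D) fails. Take $p_0$ from Corollary 2.2. Let $t_0$ be the smaller of the uniform constants of Theorem 4.1 for $g$ and $-g$, and then choose $p$ by the corollary. Replacing $g$ by $-g$ reverses the signs of the zeros of the symbol. One may therefore assume that
$$m_p(\zeta)=0,\qquad0<\operatorname{Re}\zeta<t_0 .$$

*Step 3: the limit of the tests.* The images of $a_N\Pi_N$ converge vaguely to $\bar A\,\Pi$, for some function $0\le\bar A(u,\eta)\le1$. Below, the profiles and $A_*$ are evaluated at $u-b(\eta)$.

Call a set $(u+\Gamma)\times\{\eta\}$ a *fibre*. The measure $\Pi$ is invariant under $\Gamma$, so it is a mixture of Haar measures on fibres. It is claimed that, on almost every fibre,
$$\int e^{\zeta u}\bar A=0\qquad\text{and}\qquad\int(\bar A-A_*)\ge0.\tag{19}$$

By Lemma 1.1, $g^2$ divides $E_z(a_N-a_N^1)$. Consequently,
$$\int(z/p)^y\,d\nu_N=0\quad\text{for every complex zero }z\text{ of }g.\tag{20}$$
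Let $\zeta_0\in\Gamma^*$, and let $\theta\in\mathbb R^n$ satisfy $p\cdot\theta=(p\xi)\cdot\theta=0$. Then $\varepsilon\theta\cdot y=\theta\cdot\eta$. The functions $e^{\zeta_0u+\mathrm i\theta\cdot\eta}$ are the characters of the space of fibres.

By Hurwitz's theorem, $g$ has zeros $z=p\exp(\zeta_N\xi+\mathrm i\varepsilon\theta)$ with $\zeta_N\to\zeta+\zeta_0$. After division by a constant, (20) reads $\int e^{\zeta_NU+\mathrm i\theta\cdot\eta}d\nu_N=0$. The bounds (13) and (15) allow passage to the limit:
$$\int e^{\zeta_0u+\mathrm i\theta\cdot\eta}\,e^{\zeta u}(\bar A-A_{W_0})\,d\Pi=0 .$$
Uniqueness of Fourier transforms and part 1 of Lemma 3.1 give the first statement of (19).

For the second, the implicit function theorem gives zeros of the same form with $\zeta_N=\zeta_0+O(1/N)$. Indeed, $m_p'(0)\ne0$ and $(p\xi)\cdot\theta=0$, and the factor $e^{\zeta_0\xi}$ only multiplies $g$ by a constant. The function $e^{(\zeta_N-\zeta_0)U}$ is bounded. It tends to one uniformly on $|\omega|\le N^{1/4}$, and the complement of this set has negligible $|\nu_N|$-mass. Hence
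$$\int e^{\zeta_0U+\mathrm i\theta\cdot\eta}d\nu_N\to0.$$
The images of $\nu_N$ in the space of fibres have bounded variation, so they tend vaguely to zero.

Let $k\ge0$ be continuous with compact support on that space. By (16) and (17), the upper limit of $\int_{U<-R}k\,d\nu_N$ is at most $o(1)$ as $R\to\infty$. The range $U>R$ is controlled by (15). Therefore
$$\int_{u\ge-R}k\,(\bar A-A_{W_0})\,d\Pi\ge-o(1),$$
as $R\to\infty$ through values at which $\Pi\{u=-R\}=0$. Since $\bar A\le1$ and $1-A_{W_0}$ is integrable at $-\infty$, monotone convergence applies. Part 1 of Lemma 3.1 now gives the second statement of (19).

*Step 4: the limit is sharp.* On each fibre, choose a point $u_*$ as follows. In case (G), put $u_*=b(\eta)+T_0$. In case (L), take the point with $-h/2\le u_*-b(\eta)-T_0<h/2$. On the fibre, $A_*$ equals one below $u_*$ and zero above it. Thus $(u-u_*)(\bar A-A_*)\ge0$, and the same holds for any profile $A$ in place of $\bar A$.

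Apply (14) to the tests with profile $A$. For all sufficiently small $t>0$, the limit gives
$$\int e^{tu}\bar A\,d\Pi\le\int e^{tu}A\,d\Pi.$$
Subtract $\int e^{tu}A_*\,d\Pi$ from both sides. On the left, use the second statement of (19) on each fibre. On the right, use part 1 of Lemma 3.1. This gives
$$\int|e^{tu}-e^{tu_*}|\,|\bar A-A_*|\,d\Pi\le\int|e^{tu}-e^{tu_*}|\,|A-A_*|\,d\Pi .$$

Divide by $t$ and let $t\to0$. Fatou's lemma applies on the left. Dominated convergence applies on the right, because $b$ is at most quadratic and $\eta$ is Gaussian. Hence
$$\int|u-u_*|\,|\bar A-A_*|\,d\Pi\le\int|u-u_*|\,|A-A_*|\,d\Pi .$$
By part 2 of Lemma 3.1, the right side can be made arbitrarily small. So $\bar A=A_*$ almost everywhere on $u\ne u_*$.

*Step 5: the contradiction.* In case (G), the first integral in (19) equals $e^{\zeta u_*}/\zeta$, which is not zero.

In case (L), put $\varrho=e^{h\zeta}$, so that $|\varrho|>1$. The first statement of (19) becomes
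$$\bar A(u_*,\eta)=1/(1-\varrho).$$
This can lie in $[0,1]$ only if $\varrho<-1$, and it is then less than $1/2$.

The second statement of (19) gives $\bar A(u_*,\eta)\ge A_*(u_*-b(\eta))$. The coefficients $\xi_i$ take at least three values, so the vector $(\xi_i^2)$ is not a combination of $\xi$ and the vector of ones. Hence $b(\eta)$ is a non-constant affine function. It follows that $A_*(u_*-b(\eta))>1/2$ on a set of fibres of positive measure, which is again a contradiction. ∎

## 6 Applications

Let $\mathbf A$ be a non-negative integer matrix with $n\ge3$ columns, none of them zero, and with rank less than $n$. Consider the model consisting of the $p\in\Delta$ for which $\log p$ is in the row space $R(\mathbf A)$. For a 0–1 matrix, this is a relational model for probabilities. It has $n-\operatorname{rank}\mathbf A$ degrees of freedom, and it has the overall effect if $\mathbf 1\in R(\mathbf A)$.

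**Corollary 6.1.** *If the model has one degree of freedom and the overall effect, it has a UMPU test at every level and sample size. Otherwise, at each fixed level, it has a UMPU test for at most finitely many sample sizes.*

*Proof.* For each $\beta$, there is a unique $t$ for which $\exp\{\mathbf A'(\beta-t\mathbf 1)\}$ sums to one, and $t$ is analytic in $\beta$. The model is also defined in $\Delta$ by binomial equations. It is therefore irreducible and equal to $V\cap\Delta$.

With one degree of freedom, the model is $p^{\mathbf d}=1$ for an integer vector $\mathbf d$ spanning the kernel of $\mathbf A$. The overall effect is present exactly when $s(\mathbf d)=0$, and (1) then holds with singleton sets.

Conversely, suppose that (1) holds. The model then has one degree of freedom. Probability may be moved freely within each $S_j$, so $\mathbf d$ vanishes on every $S_j$ with more than one cell.

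If $s(\mathbf d)\ne0$, the equation $p^{\mathbf d}=1$ makes $\log\sum_je^{v_j}$ linear on the hyperplane $\sum_j\delta_jv_j=\log\kappa$ of $\mathbb R^l$. This function is strictly convex in every direction except that of $\mathbf 1$, so $l=2$. Since $n\ge3$, the vector $\mathbf d$ then has a single non-zero entry. That would force a cell probability to equal one. Hence $s(\mathbf d)=0$, and Theorem 5.2 completes the proof. ∎

Under Poisson sampling, a relational model with one degree of freedom fixes a canonical parameter, so it has a UMPU test with or without the overall effect. For these models, the overall effect thus decides whether optimal tests persist when the sample size is fixed. This parallels the result of Klimova et al. (2012) on the agreement of the Poisson and multinomial estimates.

**Example 1.1 (Revisited).** The model for the calves has one degree of freedom and no overall effect. At any fixed level, it has no UMPU test once the sample is sufficiently large. The same holds for the three-cell model $p_3=p_1p_2$, a case of the independence of Aitchison and Silvey (1960). The Hardy–Weinberg model $p_2^2/(p_1p_3)=4$ is given by a homogeneous odds ratio, and it has a UMPU test at every sample size.

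**Example 6.1.** Consider a hypothesis $\sum_ic_ip_i=0$ on a mean score, with coefficients of both signs. It satisfies (D) exactly when the non-zero $c_i$ take only two values. This includes the hypothesis $p_{12}=p_{21}$ of McNemar's test. A hypothesis $p_{12}-p_{21}=\delta$, with $0<|\delta|<1$, has the three scores $1-\delta$, $-\delta$ and $-1-\delta$. It has no UMPU test in large samples.

**Example 6.2.** In a $2\times2$ table under multinomial sampling, the hypothesis that the relative risk equals $\rho>0$ is
$$(1-\rho)p_{11}p_{21}+p_{11}p_{22}-\rho\,p_{12}p_{21}=0 .$$
This quadratic form has rank four, so it is irreducible and cannot be expressed through a proper collapsing of the table. It is a binomial only for $\rho=1$. At a fixed level, UMPU tests of a relative risk therefore exist in arbitrarily large samples only for $\rho=1$, the hypothesis of Fisher's exact test.
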